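# Learning positive varieties in the limit: lattice learners and the Burnside problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which positive varieties of regular languages are TxtEx-learnable. For finitely based varieties we show that three conditions on the valid word inequalities are necessary and sufficient: some power can be pumped, some Zimin word is not minimal, and the groups satisfying the inequalities are locally finite. The proof extends Sapir's local finiteness theorem from identities to inequalities. When the conditions hold for a finite set of word inequalities, we obtain a lattice learner with polynomial update time.

Infinite groups matter even though all target languages are regular. The regular binary languages closed under deleting and doubling $p$-th powers are learnable iff the Burnside problem for exponent $p$ has a positive answer. For star-free languages, and in several other cases, learnability can be decided from the inequalities.

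*Keywords:* Learning from positive data, Lattice classes, Positive varieties, Burnside problem

## 1. Introduction

A learner that receives only positive examples cannot identify all regular languages in the limit [10]. It needs prior knowledge about which words must belong to the target once others do. Heinz, Kasprzik and Kötzing [11] encode such knowledge in a lattice, and their *lattice learners* conjecture the supremum of the data. They close by suggesting that their classes may be related to varieties of languages. We turn this suggestion into a question: *which positive varieties can be learned from positive data, and when does a lattice learner suffice?*

A typical positive variety [12] consists of the regular languages that obey given *laws*. For example, the law $xx\to x$ says that a word stays in the language when a square in it is halved. A variety closed under complement is learnable only if it has finitely many languages over each alphabet. One-way laws allow much more.

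Consider the following conditions on a set of laws.

- **(P)** Some power $x^i$ can be rewritten to a longer power $x^j$.
- **(Z)** One of the Zimin words $x,\ xyx,\ xyxzxyx,\dots$ can be derived from a different word.
- **(G)** Every finitely generated group that satisfies the laws as identities is finite.

Our results are as follows.

(i) A finite set of laws derives all words from finitely many, over every alphabet, iff it satisfies (P), (Z) and (G) (Theorem 4.5). A polytime lattice learner then learns all regular languages obeying the laws (Theorem 2.8).

(ii) An enumerable, finitely based positive variety is TxtEx-learnable over every alphabet iff the laws valid in it satisfy (P), (Z) and (G) (Theorem 4.6).

(iii) Over any fixed alphabet with at least two letters, the regular languages obeying $x^p\to\varepsilon$ and $x^p\to x^{2p}$ are learnable iff all finitely generated groups of exponent $p$ are finite (Theorem 5.1).

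(iv) For star-free languages, and for three large families of laws, learnability is equivalent to (P) and (Z) alone, and these are decidable (Theorem 6.2).

The closest earlier work is Sapir's theorem [14]: a finitely based semigroup variety is locally finite iff it is periodic, it satisfies a nontrivial identity with a Zimin word on one side, and its groups are locally finite. This is the case of (i) in which every law is reversible. We borrow two of Sapir's ideas: applying a Zimin law inside a uniformly recurrent word to create powers, and the substitution in Lemma 4.4. The new difficulty is that rewriting steps cannot be undone. We deal with it by building a group from elements that are invertible only up to an inequality (Lemma 4.3). Minimal and maximal Zimin words also occur in the work of Dolinka, Gusev and Volkov on semiring identities; see [18, Section 7].

The usual routes to learnability of such classes are finite elasticity [19], Noetherian closed-set systems [8] and well-quasi-orders [9]. Our results cover classes to which none of these applies (Example 3.3).

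Section 2 gives the definitions and the learner, and Section 3 has simple examples. Section 4 proves the characterizations. Section 5 treats the Burnside classes and Section 6 the decision problem.

## 2. Definitions and basic properties

Alphabets are finite and non-empty. Automata are finite, complete and deterministic. A morphism is *non-erasing* iff it maps no letter to $\varepsilon$. An *instance* of a word is its image under a non-erasing morphism. An infinite word is *uniformly recurrent* iff each of its factors recurs with bounded gaps.

We use two standard facts. First, every infinite language closed under factors contains all factors of some uniformly recurrent word (see [16]). The second is *Brown's lemma* [5]: for every finite coloring of $\mathbb N$ there are a color and a bound $C$ such that, for all $m$, there are $k_0<\dots<k_m$ of that color with $k_j-k_{j-1}\le C$ for all $j$.

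### 2.1. Lattice spaces and learning

A class is **TxtEx**-*learnable* iff some computable learner, on every enumeration of every member, converges to a grammar for that member. A *tell-tale* for $L$ is a finite $D\subseteq L$ such that no $L'$ in the class satisfies $D\subseteq L'\subsetneq L$. In a learnable class, every member has a tell-tale [3].

**Definition 2.1** ([11]). A *lattice space* $(V,f)$ is an upper semi-lattice $V$ with a map $f:\Sigma^*\to V$ such that $f$ and $\sqcup$ are computable and each element is a finite supremum of values of $f$. It is *polytime* iff $f$ and $\sqcup$ are. Its *lattice class* $\mathcal L_f$ consists of the languages $L_f(v)=\{w\mid f(w)\sqsubseteq v\}$ for $v\in V$.

We call a class *lattice-learnable* iff it is contained in the lattice class of a polytime lattice space. Containment is also the sense in which [11] covers the pattern languages. By [11, Theorem 2.9], such a class has a TxtEx-learner that is polytime iterative, set-driven, consistent, conservative and strongly monotone.

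### 2.2. Laws and positive varieties

Let $X=\{x_1,x_2,\dots\}$ be a set of variables, and let $X_n=\{x_1,\dots,x_n\}$. The *Zimin words* are $Z_0=\varepsilon$ and $Z_{n+1}=Z_nx_{n+1}Z_n$.

**Definition 2.2.** A *law* is a pair $u\to v$ of words over $X$. For a set $E$ of laws, $\le$ is the least quasi-order on $\Sigma^*$ such that
$$s\,\sigma(u)\,t\le s\,\sigma(v)\,t$$
for all $u\to v$ in $E$, all words $s,t$ and all non-erasing $\sigma$. A language *obeys* $E$ iff it is upward closed. The class of regular languages over $\Sigma$ that obey $E$ is $\mathrm{Reg}_E(\Sigma)$.

We write ${\uparrow}D$ for the upward closure of $D$, and $w\approx w'$ for $w\le w'\le w$. Non-erasing morphisms preserve $\le$. In particular, $\le$ does not depend on the ambient alphabet, and it applies to words over $X$.

To allow erasing substitutions, replace $E$ by $E^\circ$. This is the set of laws obtained from laws of $E$ by deleting all occurrences of some (possibly no) variables.

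A law $u\to v$ *grows* iff some variable occurs more often in $v$ than in $u$. It *shrinks* iff some variable occurs more often in $u$ than in $v$.

**Definition 2.3.** A set $E$ of laws satisfies

- (P) iff $x_1^i\le x_1^j$ for some $i<j$;
- (Z) iff $W\le Z_n$ for some $n\ge1$ and some word $W\ne Z_n$;
- (G) iff every finitely generated group satisfying the identities $u=v$, for $u\to v$ in $E$, is finite.

**Lemma 2.4.** *Condition (P) holds iff some law grows. If some law grows and some law shrinks, then there is $q\ge1$ with $w^q\approx w^{2q}$ for all words $w$.*

**Proof.** If no law grows, then no step increases length. If a law grows, substitute a high power of $x_1$ for the variable concerned and $x_1$ for the others. This gives $x_1^i\le x_1^{i+d}$ with $d>0$. A shrinking law likewise gives $x_1^{i'+d'}\le x_1^{i'}$ with $d'>0$. Let $q$ be a multiple of $dd'$ greater than $i$ and $i'$. □

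**Definition 2.5.** A *positive variety* $\mathcal V$ assigns to each $\Sigma$ a class $\mathcal V(\Sigma)$ of regular languages containing $\emptyset$ and $\Sigma^*$. These classes must be closed under finite unions, finite intersections, left and right quotients by words, and preimages under non-erasing morphisms.

We call $\mathcal V$ *enumerable* iff, for each $\Sigma$, automata for the members of $\mathcal V(\Sigma)$ can be computably listed. It has *finite rank* iff there is $n$ such that a regular $L\subseteq\Sigma^*$ lies in $\mathcal V(\Sigma)$ whenever
$$\{v\in X_n^*\mid s\,\sigma(v)\,t\in L\}\in\mathcal V(X_n)\quad\text{for all $s,t$ and all non-erasing }\sigma .$$

This includes the positive varieties of [12] that are closed under all inverse morphisms. A variety defined by finitely many inequalities, of words or of profinite words, has finite rank: let $n$ be the number of variables. For finite $E$, the variety $\mathrm{Reg}_E$ is also enumerable, since laws can be tested in the transition monoid of an automaton.

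Let $E(\mathcal V)$ be the set of laws obeyed by all languages of $\mathcal V$. For its quasi-order, closure under quotients and preimages gives
$$u\le v\iff\text{every }L\in\mathcal V(\Sigma)\text{ that contains }u\text{ contains }v\qquad(u,v\in\Sigma^*).\tag{1}$$

### 2.3. Learning with laws

**Definition 2.6.** A set $E$ of laws is *reducing* iff for every $\Sigma$ there is $N$ such that each word of length $N$ has a shorter word below it. Equivalently, every $\Sigma^*$ equals ${\uparrow}D$ for some finite $D$.

The next lemma transfers this property from $\Sigma^*$ to all regular languages obeying $E$.

**Lemma 2.7.** *Let $E$ be reducing. For every automaton there is $N$ such that each word of length $N$ has a shorter word below it that leads to the same state. In particular, each $L\in\mathrm{Reg}_E(\Sigma)$ equals ${\uparrow}D$ for some finite $D$.*

**Proof.** The words that have no such shorter word form a prefix-closed set. Suppose that this set is infinite. By König's lemma, it contains all prefixes of an infinite word $\xi$.

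Color $k$ by the state reached after $k$ letters of $\xi$. Brown's lemma gives a state $\mu$ and a bound $C$. Let $\Delta$ be the set of non-empty words of length at most $C$ that lead from $\mu$ to $\mu$. For every $m$, the word $\xi$ has a prefix $su_1\cdots u_m$ in which $s$ leads to $\mu$ and all $u_j$ lie in $\Delta$.

Regard $\Delta$ as an alphabet, and let $N'$ be its bound from Definition 2.6. Then some product $u$ of fewer than $N'$ members of $\Delta$ lies below $u_1\cdots u_m$. The word $su$ lies below our prefix and leads to $\mu$. For $m\ge N'C$ it is shorter than the prefix, a contradiction.

For the last claim, let $D$ consist of the words of $L$ shorter than $N$. □

**Theorem 2.8.** *If $E$ is reducing and computably enumerable, then $\mathrm{Reg}_E(\Sigma)$ is lattice-learnable for every $\Sigma$.*

**Proof.** We replace $\le$, which we do not know to be decidable, by a polytime suborder.

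Let $\mathcal A_k$ be the product of the first $k$ automata over $\Sigma$. By Lemma 2.7 there is a finite table $T_k$ that maps each word of some length $N_k$ to a shorter word below it leading to the same state of $\mathcal A_k$. As $\le$ is computably enumerable, one machine can print such tables $T_1,T_2,\dots$ in turn.

Given $w$, run this machine for $|w|$ steps. If no table is finished, leave $\pi(w)$ undefined. Otherwise let $T_k$ be the last finished table, so that $N_k\le|w|$. Obtain $\pi(w)$ by applying $T_k$ to the prefix of $w$ of length $N_k$. Then $\pi(w)\le w$ and $|\pi(w)|<|w|$.

Write $u\preceq w$ iff $u=\pi^j(w)$ for some $j\ge0$. This is a polytime partial order. Let $V$ be the set of finite $\preceq$-antichains, and put $D\sqsubseteq D'$ iff each word of $D$ is $\preceq$-above a word of $D'$. The supremum of $D$ and $D'$ is the set of $\preceq$-minimal words of $D\cup D'$. With $f(w)=\{w\}$, this is a polytime lattice space.

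Let $L\in\mathrm{Reg}_E(\Sigma)$. Then $L$ is upward closed for $\preceq$. For all sufficiently long $w\in L$, the table used respects an automaton for $L$, so $\pi(w)\in L$. Hence the set $D$ of $\preceq$-minimal words of $L$ is finite, and $L=L_f(D)$. □

The polynomial bound comes from postponing computations, as in [13]. It limits the update time, not the amount of data needed.

## 3. Simple examples

The learnability claims in this section follow from Theorem 6.2.

**Example 3.1.** The law $\varepsilon\to x$ defines the languages closed under supersequences. It satisfies (P), (Z) and (G), so these are lattice-learnable. The law $x\to\varepsilon$ defines the languages closed under subsequences. It fails (P), and this class is not learnable.

**Example 3.2.** The duplication law $x\to xx$ satisfies (P) and (G). It fails (Z), because Zimin words are square-free. The laws $\varepsilon\to x^p$ with $p\ge2$, studied in [2], fail (Z) for the same reason. Each of these varieties is unlearnable over some alphabet.

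**Example 3.3.** Let $E=\{xx\to x,\ xx\to xxx\}$. The second law grows, we have $x_1x_1\le Z_1$, and only trivial groups satisfy $E$. Thus $\mathrm{Reg}_E(\Sigma)$ is lattice-learnable.

Every finite set of square-free words obeys $E$ vacuously. Over three letters, the class therefore contains an infinite ascending chain. So it does not have finite elasticity, and $\le$ is not a well-quasi-order.

## 4. Characterizations of learnability

We prepare the two main theorems with four lemmas. The first three serve to show that the conditions are sufficient.

Call $F\subseteq\Sigma^*$ *recurrent* iff it is closed under factors, it is downward closed for $\le$, and for all $b,c\in F$ there is $t\ne\varepsilon$ with $btc\in F$. In a recurrent set, each instance of $Z_k$ extends to an instance of $Z_{k+1}$ with the same values of $x_1,\dots,x_k$.

For an infinite word $\xi$, let $F(\xi)$ be the set of factors of words that lie below a factor of $\xi$. This is the least factor-closed, downward closed set containing the factors of $\xi$. If $\xi$ is uniformly recurrent, then $F(\xi)$ is recurrent.

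**Lemma 4.1.** *Assume (Z). There is $i\ge0$ such that, for every recurrent $F$, every instance $z$ of $Z_i$ and all non-empty words $b,c$,*
$$zbz,\ zcz\in F\ \Longrightarrow\ zbzcz\in F .$$

**Proof.** Let $W\le Z_n$ with $W\neq Z_n$. Substituting $x_1^{2^n}$ for any variables outside $X_n$, we may assume $W\in X_n^*$. Put
$$W'=Z_nx_{n+1}Wx_{n+2}Z_{n+1}\le Z_{n+2}.$$
Say that $W'$ has *level* $i$ iff $W'=Z_iy_1Z_i\cdots y_lZ_i$ with variables $y_j\notin X_i$. It has level $0$ but not level $n$. Choose $i<n$ such that it has level $i$ but not level $i+1$.

Since $W'$ begins and ends with $Z_{i+1}$, we have $y_1=y_l=x_{i+1}$. If the $y_j$ alternated between $x_{i+1}$ and other variables, then $W'$ would have level $i+1$. So $W'$ has a factor $Z_iyZ_iy'Z_i$, with $y,y'\notin X_i$, in which both or neither of $y,y'$ equal $x_{i+1}$.

We first show that $zbz\in F$ implies $zbzbz\in F$.

Suppose $y=y'=x_{i+1}$. The word $zbz$ is an instance of $Z_{i+1}$ with $x_{i+1}\mapsto b$. Extend it to an instance $\sigma(Z_{n+2})\in F$. Then $\sigma(W')$ lies in $F$ and contains $zbzbz$.

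Suppose $y,y'\ne x_{i+1}$. Choose $t\ne\varepsilon$ with $d=zbz\,t\,zbz\in F$. Then $F$ contains an instance of $Z_{n+2-i}$ with $x_1\mapsto d$ and, say, $x_j\mapsto t_j$ for $j\ge2$. Remove its prefix $zb$ and its suffix $bz$. What remains is $\sigma(Z_{n+2})$, where
$$\sigma(Z_i)=z,\qquad\sigma(x_{i+1})=t,\qquad\sigma(x_{i+j})=bz\,t_j\,zb\quad(j\ge2).$$
Again $\sigma(W')\in F$, and its factor $\sigma(yZ_iy')$ contains $zbzbz$.

Finally, let $zbz,zcz\in F$, and choose $t$ with $z(cztzb)z\in F$. Doubling gives $z(cztzb)z(cztzb)z\in F$, and this word contains $zbzcz$. □

**Lemma 4.2.** *Assume (Z). For every uniformly recurrent $\xi$ there is $u\ne\varepsilon$ with $F(\xi)=F(u^\omega)$, where $u^\omega=uuu\cdots$.*

**Proof.** Take $i$ from Lemma 4.1. By recurrence, some factor $z$ of $\xi$ is an instance of $Z_i$. A suffix of $\xi$ is then an infinite product of finitely many different words $zb_1,\dots,zb_r$, all of which are used and have $b_j\ne\varepsilon$. Let $u=zb_1\cdots zb_r$.

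Both $F(\xi)$ and $F(u^\omega)$ are recurrent and contain every $zb_jz$. By Lemma 4.1, both contain all products of the words $zb_j$. So both contain all factors of $\xi$ and of $u^\omega$, and they are equal. □

An *ordered monoid* is a monoid with a partial order compatible with multiplication.

**Lemma 4.3.** *Let $S$ be an ordered monoid in which all $q$-th powers are idempotent. Let $U$ be the set of $g\in S$ for which there is $g^*\in S$ with $gg^*\le1$ and $g^*g\le1$. For $g,h\in U$, write $g\sim h$ iff $g$ and $h$ have a common lower bound.*

(i) *The set $U$ is a submonoid, $\sim$ is a congruence on it, and $U/{\sim}$ is a group. Each finite subset of a $\sim$-class has a common lower bound.*

(ii) *If $sbt\le1$ for some $s,t\in S$, then some element of $U$ lies below $b$.*

**Proof.** (i) The set $U$ contains $1$, is downward closed, and is closed under products and under $g\mapsto g^*$. The relation $\sim$ is reflexive, symmetric and compatible with products. For transitivity, let $c\le g,h$ and $d\le h,k$. Then
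$$ch^*d\le ch^*h\le c\le g\qquad\text{and}\qquad ch^*d\le hh^*d\le d\le k .$$
The quotient is a group because $gg^*\sim1\sim g^*g$. A lower bound of an element lies in the class of that element, so the last claim follows by induction.

(ii) Put $c=s^q(bt)^q$ and $d=(sb)^qt^q$. Applying $sbt\le1$ repeatedly in the middle gives $c,d\le1$. Hence $g=cbd\le b$. With $r=t(bt)^{q-1}$ and $l=(sb)^{q-1}s$ we get
$$gr\le c(bt)^q=c\le1\qquad\text{and}\qquad lg\le(sb)^qd=d\le1 .$$
Let $g^*=lgr$. Then $gg^*=g(lg)r\le gr\le1$ and $g^*g=l(gr)g\le lg\le1$. □

The fourth lemma shows what happens without (Z). It is a one-sided version of Sapir's construction [14, 16].

**Lemma 4.4.** *Suppose that (Z) fails, and let $n\ge1$. There are an alphabet $\Sigma$ and infinitely many $w\in\Sigma^*$ with the following property. If $u\le v$ in $X_n^*$ and $w=s\,\sigma(v)\,t$ with $\sigma$ non-erasing, then $s\,\sigma(u)\,t=w$.*

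**Proof.** Call a word $w$ *embeddable* iff some injective morphism $\tau$ maps it to a factor of a Zimin word. No other word lies below an embeddable word. Indeed, let $w'\le w$, and extend $\tau$ by sending any new letters of $w'$ to fresh variables. As (Z) fails, $\tau(w')=\tau(w)$, and so $w'=w$.

*Claim 1.* Let $B$ be a set of letters. Inserting a new letter $c$ directly after each occurrence of a letter of $B$ preserves embeddability. So does inserting it directly before each such occurrence.

Let $\delta(x_j)=x_{j+1}x_1$, so that $x_1\delta(Z_k)=Z_{k+1}$. Put $\tau'(c)=x_1$. For an old letter $b$, let $\tau'(b)$ be $\delta\tau(b)$, with the final $x_1$ removed if $b\in B$. Then $\tau'$ maps the new word to $\delta\tau(w)$, a factor of a Zimin word.

To see that $\tau'$ is injective, erase $x_1$ from an image $\tau'(y)$. By injectivity of $\tau$, this determines the sequence of old letters of $y$. The lengths of the runs of $x_1$ then determine the occurrences of $c$. Insertion before letters is symmetric, since Zimin words are palindromes. This proves Claim 1.

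Let $r=n+4$ and $\Sigma=\{1,\dots,r\}^2$. Call the second coordinate of a letter its *column*. Define a morphism $\gamma$, with images of length $r$, by
$$\gamma(i,j)=(i,1)(j,2)(i,3)(j,4)\cdots .$$
Any two adjacent letters of $\gamma(d)$ determine $d$. Fix $a\in\Sigma$.

*Claim 2.* Let $\gamma^m(a)=\sigma(v)$, where $v$ has at most $n+2$ distinct variables and $\sigma$ may erase. Then, on these variables, $\sigma=\rho\theta$ with $\rho$ letter-to-letter and $\theta(v)$ embeddable.

For $m=0$, take $\theta=\sigma$. For $m>0$, choose a column $k<r$ in which no $\sigma(x)$ ends. Each letter of column $k$ in $\sigma(x)$ is followed by another letter of $\sigma(x)$. The two determine the letter $d$ whose block $\gamma(d)$ contains them. Let $\sigma'(x)$ list these letters $d$ in order. Then $\sigma'(v)=\gamma^{m-1}(a)$, and by induction $\sigma'=\rho'\theta'$.

Take a fresh copy of $\Sigma$. Form $\theta(x)$ from $\sigma(x)$ by replacing the letters of column $k$, in order, with the letters of $\theta'(x)$, and all other letters with their copies. Let $\rho$ send copies to originals, and send each letter $b$ of $\theta'(v)$ to the $k$-th letter of $\gamma(\rho'(b))$. Then $\rho\theta=\sigma$.

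The word $\theta(v)$ arises from $\theta'(v)$ by replacing each $b$ with $s_bbt_b$. Here $s_b$ and $t_b$ are the copies of the first $k-1$ and the last $r-k$ letters of $\gamma(\rho'(b))$. This replacement is a sequence of insertions as in Claim 1, one for each copied letter. We insert columns $1,\dots,k-1$, in that order, directly before the appropriate letters $b$, and columns $r,\dots,k+1$ directly after them. This proves Claim 2.

Now let $w=\gamma^m(a)=s\,\sigma(v)\,t$ and $u\le v$ be as in the statement. Apply Claim 2 to $yvy'$, with new variables $y\mapsto s$ and $y'\mapsto t$. Using fresh letters, extend the factorization $\sigma=\rho\theta$ to all of $X_n$. Then $\theta$ is non-erasing on $X_n$, so $\theta(yuy')\le\theta(yvy')$. The right side is embeddable, so the two sides are equal. Applying $\rho$ gives $s\,\sigma(u)\,t=w$. □

We come to the first main theorem.

**Theorem 4.5.** *Let $E$ be a set of laws.*

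(i) *Suppose that $E$ satisfies (P) and (Z). If $E$ satisfies (G), or if no law shrinks, then $E$ is reducing.*

(ii) *If $E$ is reducing, then it satisfies (P) and (G). If, in addition, $E$ is finite, then it satisfies (Z).*

**Proof.** (i) Suppose that $E$ is not reducing. Over some $\Sigma$, the words with no shorter word below them form an infinite factor-closed set. So there is a uniformly recurrent $\xi$ such that *no factor of $\xi$ has a shorter word below it*. By Lemma 4.2, $F(\xi)=F(u^\omega)$ for some $u\ne\varepsilon$.

First suppose that no law shrinks, so that $w\le w'$ implies $|w|\le|w'|$. Take $i<j$ from (P). Since $u^j\in F(\xi)$, we have $su^jt\le w$ for some words $s,t$ and some factor $w$ of $\xi$. Then $su^it$ is a shorter word below $w$, a contradiction.

Now suppose that some law shrinks and that (G) holds. Take $q$ from Lemma 2.4. Let $M$ be the ordered monoid $\Sigma^*/{\approx}$, and let $e=u^q$. Then $S=eMe$ is an ordered monoid with identity $e$, and Lemma 4.3 applies to it.

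Every element of $U$ is represented by a non-empty word, and comparable elements of $U$ are $\sim$-equivalent. Hence the group $U/{\sim}$ satisfies the laws of $E$ as identities. (If one side of a law is empty, multiply both sides by $e$.)

Since $e\in F(\xi)$, there are words $s,t$ and a factor $w$ of $\xi$ with $set\le w$. Write a suffix of $\xi$ as $wr_1wr_2w\cdots$, where the $r_k$ are non-empty and come from a finite set. Put $b_k=etr_kse$. From $sb_kt\le wr_kw$ we get $b_k\in F(\xi)=F(u^\omega)$.

Each factor of $u^\omega$ is a factor of a positive power of $e$. Therefore $s'b_kt'\le e$ for some words $s',t'$, and so $(es'e)\,b_k\,(et'e)\le e$ in $S$. Lemma 4.3(ii) gives $g_k\in U$ with $g_k\le b_k$. We choose $g_k$ to depend only on $r_k$. For $k<l$ we then have
$$s\,g_{k+1}\cdots g_l\,t\le wr_{k+1}w\cdots r_lw.\tag{2}$$

By (G), the finitely many $g_k$ generate a finite subgroup of $U/{\sim}$. Color $k$ by the class of $g_1\cdots g_k$, and take $C$ from Brown's lemma. Only finitely many elements are products of at most $C$ of the $g_k$. By Lemma 4.3(i), those that are equivalent to $e$ have a common lower bound $c$.

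For any $m$, choose $k_0<\dots<k_m$ of one color with gaps at most $C$. Each block $g_{k_{j-1}+1}\cdots g_{k_j}$ is equivalent to $e$, and hence lies above $c$. By (2), $sc^mt$ lies below a factor of $\xi$ of length at least $m$. But $c$ has only finitely many powers in $M$, so $sc^mt$ is represented by a word whose length is bounded independently of $m$. For large $m$, this is a contradiction.

(ii) Condition (P) is Definition 2.6 for a one-letter alphabet. For (G), let $\eta$ be a morphism from some $\Sigma^*$ onto a group satisfying $E$. Comparable words have the same image. So $\Sigma^*={\uparrow}D$ implies that the group is the finite set $\eta(D)$.

If $E$ is finite and (Z) fails, apply Lemma 4.4 with $n$ large enough for all laws of $E$. It gives infinitely many words over one alphabet that have no other word below them. So $E$ is not reducing. □

The second main theorem characterizes the learnable varieties.

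**Theorem 4.6.** *Let $\mathcal V$ be an enumerable positive variety of finite rank. The following are equivalent.*

(i) *For every $\Sigma$, the class $\mathcal V(\Sigma)$ is **TxtEx**-learnable.*

(ii) *For every $\Sigma$, the language $\Sigma^*$ has a tell-tale in $\mathcal V(\Sigma)$.*

(iii) *The set $E(\mathcal V)$ satisfies (P), (Z) and (G).*

**Proof.** Let $E=E(\mathcal V)$. That (i) implies (ii) is the tell-tale condition.

Regarding (ii) implies (iii): Let $D$ be a tell-tale for $\Sigma^*$, and suppose $w\notin{\uparrow}D$. By (1), each word of $D$ lies in a member of $\mathcal V(\Sigma)$ that omits $w$. The union of these members contradicts the choice of $D$. Hence $E$ is reducing, and Theorem 4.5(ii) gives (P) and (G).

Suppose that (Z) fails. Let $n$ witness finite rank, and let $w\in\Sigma^*$ be one of the words from Lemma 4.4. For words $s,t$ and non-erasing $\sigma$, the set
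$$Q=\{v\in X_n^*\mid s\,\sigma(v)\,t=w\}$$
is finite and downward closed. Its complement is therefore regular and obeys $E$. By Lemma 2.7, the complement equals ${\uparrow}D'$ for some finite $D'$.

For $u\in D'$ and $v\in Q$, use (1) to choose $L_{u,v}\in\mathcal V(X_n)$ containing $u$ but not $v$. Then
$$X_n^*\setminus Q=\bigcup_{u\in D'}\ \bigcap_{v\in Q}L_{u,v}\in\mathcal V(X_n).$$
By the choice of $n$, it follows that $\Sigma^*\setminus\{w\}\in\mathcal V(\Sigma)$. This holds for infinitely many $w$, so $\Sigma^*$ has no tell-tale, a contradiction.

Regarding (iii) implies (i): By Theorem 4.5 and Lemma 2.7, each $L\in\mathcal V(\Sigma)$ equals ${\uparrow}D$ for some finite $D$. After $m$ inputs, let the learner intersect those of the first $m$ listed members of $\mathcal V(\Sigma)$ that contain the data. It outputs the canonical minimal automaton of the result. Once $D$ has been seen and $L$ has been listed, this intersection is $L$. □

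## 5. Complex examples: the Burnside classes

Regular languages have finite syntactic monoids, so one might expect only finite groups to matter. For reversible laws this is so. The regular languages closed under deleting and *inserting* $p$-th powers are recognized by finite groups of exponent dividing $p$. By the solution of the restricted Burnside problem [20], they form a finite class over each alphabet, and so they are learnable for every $p$.

The picture changes if a $p$-th power may be inserted only next to a copy of itself.

**Theorem 5.1.** *Let $p\ge1$, let $E_p=\{x^p\to\varepsilon,\ x^p\to x^{2p}\}$, and fix $\Sigma$ with $|\Sigma|\ge2$. The following are equivalent.*

(i) *The class $\mathrm{Reg}_{E_p}(\Sigma)$ is lattice-learnable.*

(ii) *The class $\mathrm{Reg}_{E_p}(\Sigma)$ is **TxtEx**-learnable.*

(iii) *Every finitely generated group satisfying $x^p=1$ is finite.*

**Proof.** The second law grows, and $x_1^{p+1}\le Z_1$. Statement (iii) is (G). Thus (iii) implies (i) by Theorems 4.5 and 2.8. Also, (i) implies (ii).

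Regarding (ii) implies (iii): Suppose that $\eta$ is a morphism from some $\Delta^*$ onto an infinite group satisfying $x^p=1$. By the theorems of Burnside and Sanov, $p\ge5$.

Let $K_m$ be the set of words all of whose prefixes have their image in the finite set $\eta(\Delta^{\le m})$. Each $K_m$ is regular. It obeys $E_p$, because deleting or doubling a factor with image $1$ creates no new images of prefixes. The $K_m$ increase and have union $\Delta^*$. None equals $\Delta^*$, since the group is infinite.

We move this chain to two letters $a,b\in\Sigma$. For $c\in\Delta$, choose factors $w_c$ of the cube-free Thue–Morse word, all of one length, that begin and end with $b$. Define the *blocks* $h(c)=aaa\,w_c$. We require each block to be determined by any prefix, and by any suffix, of at least half its length.

Such factors exist. Take $64|\Delta|$ long factors of equal length that start at consecutive positions. Keep $|\Delta|$ of them that agree in their first three and last three letters, and trim their leading and trailing $a$'s. If two blocks shared a half, the Thue–Morse word would have a long factor with period at most $64|\Delta|$, and hence a cube.

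In a word $h(w)$, the factor $aaa$ occurs only at the starts of blocks. Let $h(w)=\alpha y^p\beta$ with $y\ne\varepsilon$. If $y^p$ did not contain $aaa$, it would be a factor of some $aa\,w_c\,aa$. Then $w_c$ would contain $y^3$, because $p\ge5$. So $y^p$ contains $aaa$, and by periodicity it has two occurrences at distance $|y|$. Hence the block length divides $|y|$.

If $y^p$ does not start at a block boundary, write $y=s\,h(x)\,t$, cutting at the first and last block boundaries inside $y$. Then $ts$ is a block, and $s$ or $t$ makes up at least half of it. In the first case $\alpha=\alpha't$, and in the second case $\beta=s\beta'$. For all $j\ge0$ we have, respectively,
$$\alpha y^j\beta=\alpha'\,(ts\,h(x))^j\,t\beta\qquad\text{or}\qquad\alpha y^j\beta=\alpha s\,(h(x)\,ts)^j\,\beta' .$$
The powers on the right are aligned with the blocks. So, in every case, deleting or doubling $y^p$ in $h(w)$ amounts to deleting or doubling a $p$-th power in $w$.

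Thus the regular languages $h(K_m)$ and $h(\Delta^*)$ obey $E_p$. Each finite subset of $h(\Delta^*)$ lies in some $h(K_m)\subsetneq h(\Delta^*)$. So $h(\Delta^*)$ has no tell-tale, and (ii) fails. □

The binary class is therefore lattice-learnable for $p\in\{1,2,3,4,6\}$, by the theorems of Burnside, Sanov and Hall. It is not learnable for any odd $p\ge557$, by the strengthening of the Novikov–Adian theorem in [4]. For $p=5$, its learnability is equivalent to a case of the Burnside problem that, to our knowledge, remains open.

## 6. Deciding learnability

Condition (P) can be read off a finite set of laws by Lemma 2.4. Condition (Z) can also be tested.

**Proposition 6.1.** *It is decidable whether a finite set of laws satisfies (Z).*

**Proof.** Consider the last step of a derivation that changes the word. It shows that (Z) holds iff, for some law $u\to v$ and some non-erasing $\sigma$, the word $\sigma(v)$ is a factor of $Z_\infty=\lim_n Z_n$ and $\sigma(u)\ne\sigma(v)$. If $u$ has a variable that does not occur in $v$, the second requirement can always be met and may be dropped.

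Describe the image of each variable of $v$ by a position and a length in $Z_\infty$. Positions $i,j\ge1$ carry the same letter iff $V_2(i)=V_2(j)$, where $V_2(i)$ is the largest power of two dividing $i$. So the condition is a first-order sentence over $(\mathbb N,+,V_2)$. The theory of this structure is decidable [6]. □

Theorem 5.1 shows that a general test for learnability would decide the Burnside problem for every exponent. In the following cases the groups cause no difficulty.

**Theorem 6.2.** *Let $E$ be finite. Let $\mathcal C$ consist of the star-free members of $\mathrm{Reg}_E$. Alternatively, let $\mathcal C=\mathrm{Reg}_E$ and assume one of the following:*

(a) *$E$ satisfies (G);*

(b) *no law of $E$ shrinks;*

(c) *the language $(ab)^*$ does not obey $E^\circ$.*

*Then the following are equivalent.*

(i) *For every $\Sigma$, the class $\mathcal C(\Sigma)$ is lattice-learnable.*

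(ii) *For every $\Sigma$, the class $\mathcal C(\Sigma)$ is **TxtEx**-learnable.*

(iii) *The set $E$ satisfies the decidable conditions (P) and (Z).*

**Proof.** We know that (i) implies (ii).

Regarding (ii) implies (iii): If (P) fails, then all languages $\Sigma^{\le m}$ obey $E$. If (Z) fails, then by Lemma 4.4 infinitely many languages $\Sigma^*\setminus\{w\}$ over one alphabet obey $E$. These languages are star-free, and in both cases $\Sigma^*$ has no tell-tale.

Regarding (iii) implies (i): If (G) holds or no law shrinks, apply Theorems 4.5 and 2.8. Otherwise take $q$ from Lemma 2.4. It suffices to find a computably enumerable $E'\supseteq E$ that satisfies (G) and is obeyed by all of $\mathcal C$.

In the star-free case, syntactic monoids are aperiodic and their $q$-th powers are idempotent. So we may add $x^q\to x^{q+1}$, which only trivial groups satisfy.

It remains to treat (c). Here we use three published facts.

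- Among positive varieties closed under all inverse morphisms, there is a largest one that does not contain $(ab)^*$ [7].
- If such a variety is closed under complement and omits $(ab)^*$, then its monoids lie in the pseudovariety **DS**. In a monoid of **DS**, if $g$ is a factor of an idempotent $e$, then $ege$ lies in the maximal subgroup at $e$ [1, Section 8.1].
- There is a largest finite $k$-generator group $R(k,q)$ of exponent dividing $q$ [20]. Its order is computably bounded [17], so the group can be computed.

Take $W'\le Z_{n+2}$ and $i$ from the proof of Lemma 4.1. Erase $X_i$, send $x_{i+1}$ to $a$ and the other variables to $b$, and append $b$. This shows that $E^\circ$ derives a word of $(ab)^*$ from a word containing $aa$ or $bb$. So the complement of $(ab)^*$ does not obey $E^\circ$ either.

Apply the first fact to $\mathrm{Reg}_{E^\circ}$ and to the positive variety of its complements. It follows that the Boolean closure of $\mathrm{Reg}_{E^\circ}$ omits $(ab)^*$. By the second fact, every finite ordered monoid satisfying $E^\circ$ lies in **DS**.

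For $k\ge1$ and $j\le k$, define the words
$$d=x_{k+1}^q,\qquad g_j=dx_jd,\qquad e=(g_1\cdots g_k)^q,\qquad h_k(x_j)=eg_je .$$
Let $E'$ consist of $E$ and all laws $h_k(u)\to h_k(v)$, for all $k$, where $u,v\in X_k^+$ are equal in $R(k,q)$. By the third fact, $E'$ is computably enumerable.

Let $M$ be the ordered syntactic monoid of some $L\in\mathrm{Reg}_E(\Sigma)$, and evaluate the variables at non-empty words. Then $d$ is idempotent. The ordered monoid $dMd$ satisfies $E^\circ$, since its identity $d$ can be substituted for the deleted variables. So the elements $eg_je$ lie in a single finite group, whose exponent divides $q$. They therefore satisfy the relations of $R(k,q)$, and $L$ obeys $E'$.

Finally, a group satisfying $E'$ satisfies $x^q=1$, and hence $h_k(x_j)=x_j$. If it has $k$ generators, it is a quotient of $R(k,q)$. Thus $E'$ satisfies (G). □

If all laws are reversible, then $\mathrm{Reg}_{E^\circ}$ is closed under complement, and the proof shows that (Z) implies (c). In that special case, Theorem 6.2 recovers the criterion in Sapir's solution of the restricted Burnside problem for semigroups [15].

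## 7. Conclusions and outlook

Learnability of a finitely based positive variety depends only on pumping, on Zimin words and on groups. For finite sets of laws the first two conditions are decidable. The third contains the Burnside problem, already for two laws in one variable over a binary alphabet.

Two questions remain. First, the learner of Theorem 4.6 is computable, but we obtain a lattice learner only when some computably enumerable set of valid laws is reducing. This covers all learnable classes in Theorems 5.1 and 6.2. We have not shown that it covers every learnable variety of finite rank.

Second, our compactness arguments give no bound on the size of tell-tales. Such a bound would be of interest even for the laws $xx\to x$ and $xx\to xxx$.
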